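# LIPSCHITZ FUNCTIONS FOR WHICH CLARKE'S OPTIMALITY CONDITION CAN BE SHARPENED AT EVERY POINT

Claude

*Autonomous unpublished manuscript*

## Introduction

F. H. Clarke [5] proved a multiplier rule for locally Lipschitz programs in Banach spaces in terms of the generalized gradient $\partial f(x)$. Y. Yoshinaga [19] showed that $\partial f(x)$ may be replaced by any convex $w^*$-compact set whose support function dominates the upper Dini derivative. The rule gains strength as this set shrinks, and his examples exhibit points at which a proper subset of $\partial f(x)$ can be used.

We ask how small the set can be made, and at how many points. No proper subset is available exactly when the upper Dini derivative and Clarke's derivative agree at $x$. The function is then called pseudo-regular at $x$. J. R. Giles and S. Sciffer [10] proved that on a separable space this happens on a residual set, so that there the set cannot be shrunk at a generic point.

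The nonseparable counterexamples known to us, such as the negative of a nowhere Gâteaux differentiable convex function, live on spaces like $\ell^\infty$ and $\ell^1(\Gamma)$, which are not Asplund spaces. On Asplund spaces M. Fabian and D. Preiss [9] proved a weaker generic statement, which implies that the upper Dini derivative has a linear minorant. We show that on a nonseparable Hilbert space pseudo-regularity can fail at every point, and we study the spaces in which this is possible.

In Section 1 we relate pseudo-regularity to the multiplier rule. In Section 2 we construct, on every infinite-dimensional Banach space, a Lipschitz function whose generalized gradient is everywhere the dual unit ball, although at each point a $w^*$-separable set can be used in the rule. Section 3 gives nowhere pseudo-regular Lipschitz functions on all spaces that lack a countability property (S). These include all nonseparable reflexive spaces. In Section 4 we prove the converse of the Giles–Sciffer theorem for spaces with countably tight dual ball and for spaces of continuous functions on compact spaces.

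The last section gives a lower bound. In an Asplund space with (S) and density less than $\operatorname{cov}(\mathcal M)$, every locally Lipschitz function has a dense set of points at which no shrinking is possible. It follows that the assertion "every nonseparable Banach space carries a nowhere pseudo-regular Lipschitz function" is independent of ZFC, granted the consistency of Martin's Maximum. For spaces with countably tight dual ball, the consistency of ZFC suffices.

## 1. Minimal gradients

Let $X$ be a real Banach space. We denote its density character by $\operatorname{dens}X$, the open ball with center $x$ and radius $r$ by $U(x,r)$, and the closed unit ball of $X^*$ by $\mathbb B^*$. Topological terms in $X^*$ refer to the $w^*$-topology unless the norm is mentioned. For a nonempty bounded set $A\subset X^*$ we put
$$\delta^*(d\,|\,A)=\sup_{a\in A}\langle d,a\rangle .$$

For a locally Lipschitz function $f:X\to R$ we put
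$$f^\square(x;d)=\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}t,\qquad f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}t .$$
Both are positively homogeneous and Lipschitz in $d$, and $f^\square\le f^\circ$. The generalized gradient $\partial f(x)$ is the convex compact set with support function $f^\circ(x;\cdot)$.

As in [19], we consider convex compact sets $B\subset X^*$ satisfying
$$\delta^*(d\,|\,B)\ge f^\square(x;d)\qquad\forall d\in X. \tag{H}$$
Let $x$ be a local minimum of $g_0$ subject to $g_i\le0$ $(1\le i\le m)$ and $x\in Q$, where all $g_i$ are locally Lipschitz. Let $B_i$ satisfy (H) for $g_i$, and let $M$ be a closed convex cone in the contingent cone $T(Q;x)$. By [19, Theorem 2] there are $\lambda_i\ge0$, not all zero, such that
$$\lambda_ig_i(x)=0\quad(1\le i\le m),\qquad 0\in\sum_{i=0}^m\lambda_iB_i+M^\circ . \tag{1.1}$$
Here $M^\circ$ is the polar cone. Clarke's rule is the case in which $B_i=\partial g_i(x)$ and $M$ is Clarke's tangent cone $\mathcal T(Q;x)$.

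DEFINITION 1. The function $f$ is *pseudo-regular* at $x$ if $f^\square(x;d)=f^\circ(x;d)$ for all $d\in X$.

PROPOSITION 1. *If $f$ is pseudo-regular at $x$, every set satisfying* (H) *contains $\partial f(x)$. Otherwise some proper subset of $\partial f(x)$ satisfies* (H).

PROOF. The first assertion follows from the separation theorem. Suppose that $c=f^\square(x;d)<f^\circ(x;d)$, and put
$$q(v)=\inf_{s\ge0}\,[\,sc+f^\circ(x;v-sd)\,].$$
Splitting the increment of $f$ from $x$ to $x+tv$ at the point $x+tsd$, we obtain $f^\square(x;v)\le sc+f^\circ(x;v-sd)$. Hence $f^\square(x;\cdot)\le q\le f^\circ(x;\cdot)$. The function $q$ is finite, sublinear and continuous, so it is the support function of a convex compact set $B\subset\partial f(x)$. This set satisfies (H), and $q(d)\le c$ shows that $B\ne\partial f(x)$. ∎

## 2. Countably generated gradients

Lipschitz functions with $\partial f\equiv\mathbb B^*$ were obtained by category arguments in [4] for separable spaces and in [2] for all Banach spaces. An explicit construction by successive local modifications is given in [3] for separable spaces. We also use local modifications, but we need in addition an upper estimate of $f^\square$ at every point.

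A related observation of M. Dymond and O. Maleva [7] is that the linear maps which approximate $f$ at a point along some sequence of scales form a separable set. This gives no upper estimate of $f^\square$, as the norm at the origin shows.

In this section $X$ is infinite-dimensional. Let $I$ be a nonempty set of cardinality at most $\operatorname{dens}X$. By Riesz's lemma and transfinite induction there are unit vectors $u_i$ $(i\in I)$ with mutual distances at least $1/2$.

For $k\ge1$ put $r_k=10^{-k^2}$, and let $N_k$ be a maximal subset of $X$ with mutual distances at least $30r_k$. Every point of $X$ is at distance less than $30r_k$ from some point of $N_k$.

DEFINITION 2. The *cells of level $k$* are the balls
$$D(k,z,i)=U(z+12r_ku_i,\,2r_k)\qquad(z\in N_k,\ i\in I).$$

The centers of distinct cells of level $k$ are at least $6r_k$ apart, so the cells themselves are at least $2r_k$ apart. We record two facts:
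$$D(k,z,i)\subset U(z,14r_k), \tag{2.1}$$
$$\text{a set of diameter at most }100r_l\text{ meets at most one cell of each level }k<l. \tag{2.2}$$

LEMMA 1. *Let $L,\varepsilon>0$, and let a functional $a_D\in L\mathbb B^*$ be assigned to every cell $D$. There is a Lipschitz function $f:X\to R$ with the following properties at every $x\in X$.*

(a) *If the levels of cells $D_n$ tend to infinity and their centers tend to $x$, then*
$$f^\circ(x;d)\ge\limsup_{n\to\infty}\langle d,a_{D_n}\rangle\qquad\forall d\in X.$$

(b) *There is a countable set $A_x\subset X^*$ such that $f^\square(x;\cdot)\le\delta^*(\cdot\,|\,A_x)$. Each element of $A_x$ belongs either to $\varepsilon\mathbb B^*$, or to $a_D+2^{-k}\varepsilon\mathbb B^*$ for some $k$ and some cell $D$ of level $k$ containing $x$.*

PROOF. Put $\varepsilon_k=2^{-k}\varepsilon$ and $f_0=0$. Suppose that $f_{k-1}$ has been defined. For a cell $D$ of level $k$ with center $c$, define on $X$
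$$\begin{aligned}
w_D(y)&=\varepsilon_k\max\{0,\ r_k-\|y-c\|\},\\
l_D(y)&=f_{k-1}(c)+\tfrac12\varepsilon_kr_k+\langle y-c,a_D\rangle,\\
h_D&=\max\{f_{k-1},\ \min\{l_D,\ f_{k-1}+w_D\}\}.
\end{aligned}$$
Then $f_{k-1}\le h_D\le f_{k-1}+w_D$. Let $f_k=h_D$ on each cell $D$ of level $k$, and let $f_k=f_{k-1}$ elsewhere.

Near any point, $f_k$ coincides with $f_{k-1}$ or with a single $h_D$. By induction, $f_k$ is Lipschitz with constant $L+\varepsilon_1+\dots+\varepsilon_k$. Since $0\le f_k-f_{k-1}\le\varepsilon_kr_k$, the sequence converges uniformly to an $(L+\varepsilon)$-Lipschitz function $f$, and
$$0\le f-f_k\le\varepsilon_kr_{k+1}. \tag{2.3}$$

(a) Let $D$ have level $k$ and center $c$, and put $s_k=\varepsilon_kr_k/(4L+4\varepsilon)$. For $\|y-c\|\le s_k$ we have
$$\left|l_D(y)-f_{k-1}(y)-\tfrac12\varepsilon_kr_k\right|\le(2L+\varepsilon)s_k=\tfrac12\varepsilon_kr_k-\varepsilon s_k .$$
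Therefore
$$0\le l_D(y)-f_{k-1}(y)\le\varepsilon_kr_k-\varepsilon s_k\le w_D(y),$$
and so $f_k(y)=l_D(y)$. For a unit vector $d$, (2.3) now gives
$$\frac{f(c+s_kd)-f(c)}{s_k}\ge\langle d,a_D\rangle-4(L+\varepsilon)\frac{r_{k+1}}{r_k}.$$
Since $s_k\to0$ and $r_{k+1}/r_k\to0$, (a) follows.

(b) Fix $x$. Let $e_k$ be the supremum of the functions $w_D$ over the cells of level $k$ that do not contain $x$. It is nonnegative and $\varepsilon_k$-Lipschitz, and it vanishes on $U(x,r_k)$. We construct finite sets $\{0\}=A_0\subset A_1\subset\cdots$ such that
$$f_k(y)-f_k(x)\le\delta^*(y-x\,|\,A_k)+\sum_{j=1}^ke_j(y)\qquad\forall y\in X. \tag{2.4}$$
Suppose that (2.4) holds for $k-1$. There are two cases.

(i) No cell of level $k$ contains $x$. Then $f_k(x)=f_{k-1}(x)$ and $f_k\le f_{k-1}+e_k$. We take $A_k=A_{k-1}$.

(ii) The point $x$ lies in a cell $D$ of level $k$ with center $c$. Then $f_k(x)=h_D(x)$ and $f_k\le h_D+e_k$. Choose $\xi\in\mathbb B^*$ with $\langle x-c,\xi\rangle=\|x-c\|$. From $\|y-c\|\ge\|x-c\|+\langle y-x,\xi\rangle$ we get
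$$w_D(y)-w_D(x)\le\max\{0,\ \langle y-x,-\varepsilon_k\xi\rangle\}.$$
The increment of $h_D$ from $x$ to $y$ does not exceed the largest of the increments of $f_{k-1}$, $l_D$ and $f_{k-1}+w_D$. Hence (2.4) holds with
$$A_k=A_{k-1}\cup(A_{k-1}-\varepsilon_k\xi)\cup\{a_D\}.$$

Put $A_x=\bigcup_kA_k$. Its elements have the stated form because $\sum_{j>k}\varepsilon_j=2^{-k}\varepsilon$. If $\|y-x\|<r_m$, then $e_j(y)=0$ for $j\le m$, and $e_j(y)\le\varepsilon_j\|y-x\|$ for $j>m$. Letting $k\to\infty$ in (2.4), we obtain
$$f(y)-f(x)\le\delta^*(y-x\,|\,A_x)+\varepsilon_m\|y-x\|.$$
Since $m$ is arbitrary, (b) follows. ∎

THEOREM 1. *Let $X$ be an infinite-dimensional Banach space, and let $G$ be a nonempty bounded convex norm-open subset of $X^*$. There is a Lipschitz function $f:X\to R$ such that, at every $x\in X$,*

(a) *$\partial f(x)$ is the $w^*$-closure of $G$,*

(b) *the closed convex hull of some countable set $A_x\subset G$ satisfies* (H).

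PROOF. Adding a linear functional to $f$ translates all the sets concerned. So we may suppose that $\varepsilon\mathbb B^*\subset G$ for some $\varepsilon>0$.

Take a dense subset of $X$ of cardinality $\operatorname{dens}X$. For each $d$ in it, choose a sequence in $G$ along which $\langle d,\cdot\rangle$ tends to $\delta^*(d\,|\,G)$. This gives a family $\{a_i\}_{i\in I}\subset G$, with $|I|\le\operatorname{dens}X$, that has the same support function as $G$. Assign to $D(k,z,i)$ the functional $(1-2^{-k})a_i$, and apply Lemma 1.

Since $G$ is convex, Lemma 1(b) gives $A_x\subset G$, which proves (b). In particular $f^\square(y;d)\le\delta^*(d\,|\,G)$ for all $y$ and $d$. Integration along segments yields $f^\circ(x;d)\le\delta^*(d\,|\,G)$.

Conversely, choose $z_k\in N_k$ converging to $x$. Lemma 1(a), applied to the cells $D(k,z_k,i)$, gives $f^\circ(x;d)\ge\langle d,a_i\rangle$ for every $i$. This proves (a). ∎

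EXAMPLE 1. Let $X$ be a nonseparable Hilbert space and let $G$ be its open unit ball. Then $\partial f(x)$ is the closed unit ball for every $x$. The closed linear span $Y_x$ of $A_x$ is separable, and its closed unit ball $B_x$ satisfies (H). For every nonzero $d\perp Y_x$,
$$f^\square(x;d)\le0<\|d\|=f^\circ(x;d).$$
Let $x$ be any point, and take $\zeta\notin Y_x$ with $\|\zeta\|\le1$. For the unconstrained minimization of $f-\langle\cdot,\zeta\rangle$, Clarke's condition holds at all points of $X$. Condition (1.1) with $B_0=B_x-\zeta$ and $M=X$ excludes $x$.

The sets $B_x$ in this example cannot all be made finite-dimensional, or even norm compact. This follows from the category argument of [10], which we recall in the form needed.

PROPOSITION 2. *Let $\partial f\equiv\mathbb B^*$, and let $Y$ be a separable subspace of $X$. For all $x$ in a residual set, the restriction to $Y$ of any set satisfying* (H) *contains the unit ball of $Y^*$.*

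PROOF. For $d\in X$ and $n\ge1$, consider the points $x$ such that
$$f(x+td)-f(x)>t(\|d\|-1/n)\quad\text{for some }t\in(0,1/n).$$
They form an open set, which is dense because $f^\circ(\cdot\,;d)\equiv\|d\|$. Intersect these sets over all $n$ and all $d$ in a countable dense subset of $Y$. On the intersection, $f^\square(x;d)=\|d\|$ for all $d\in Y$. The separation theorem gives the result. ∎

## 3. Nowhere pseudo-regular functions

DEFINITION 3. The space $X$ has *property* (S) if every nonempty bounded set $A\subset X^*$ has a countable subset $A'$ such that $\delta^*(\cdot\,|\,A')=\delta^*(\cdot\,|\,A)$.

Separable spaces have (S), by the choice of maximizing sequences made in the proof of Theorem 1. Conditions of this kind are studied in [11] under the name of Kunen–Shelah properties.

PROPOSITION 3. *Property* (S) *fails in each of the following cases:*

(a) *$X$ has an uncountable biorthogonal system;*

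(b) *no countable subset of $X^*$ separates the points of $X$.*

PROOF. (a) Let $A$ be a bounded uncountable set of functionals of the system. A countable subset $A'$ omits some $a\in A$. The vector paired with $a$ is annihilated by $A'$, while $a$ takes the value $1$ on it.

(b) Take $A=\mathbb B^*$. ∎

Case (b) includes all nonseparable reflexive spaces and all spaces of density greater than the continuum. Case (a) includes all nonseparable weakly compactly generated spaces, since they have Markushevich bases (cf. [12]).

THEOREM 2. *If $X$ does not have* (S), *there is a Lipschitz function $f:X\to R$ which is pseudo-regular at no point. Thus at every $x\in X$ a proper subset of $\partial f(x)$ satisfies* (H).

PROOF. The space $X$ is nonseparable, hence infinite-dimensional. Let $A$ be a set for which (S) fails, and apply Theorem 1 to
$$G=\operatorname{co}A+\{\zeta\in X^*\mid\|\zeta\|<1\}.$$
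For each $x$ there is a countable set $A'\subset A$ with $A_x\subset\operatorname{co}A'+\mathbb B^*$. Choose $d$ with $\delta^*(d\,|\,A')<\delta^*(d\,|\,A)$. Then
$$f^\square(x;d)\le\delta^*(d\,|\,A')+\|d\|<\delta^*(d\,|\,A)+\|d\|=f^\circ(x;d).$$
The last assertion follows from Proposition 1. ∎

The cone $M$ in (1.1) can be enlarged in the same way.

COROLLARY 1. *If $X$ does not have* (S), *there is a Lipschitz epigraph $Q\subset X\times R$ such that at every boundary point $z$ some closed convex cone $M$ satisfies*
$$\mathcal T(Q;z)\subsetneq M\subset T(Q;z).$$

PROOF. Let $Q$ be the epigraph of the function in Theorem 2, and let $z=(x,f(x))$. By [6, Theorem 2.4.9], $\mathcal T(Q;z)$ is the epigraph of $f^\circ(x;\cdot)$. Let $B\subsetneq\partial f(x)$ satisfy (H), and let $M$ be the epigraph of $\delta^*(\cdot\,|\,B)$. Then $M$ strictly contains $\mathcal T(Q;z)$. For $(d,\rho)\in M$, the distance from $z+t(d,\rho)$ to $Q$ is at most
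$$\max\{0,\ f(x+td)-f(x)-t\rho\}=o(t).$$
Hence $(d,\rho)\in T(Q;z)$. ∎

## 4. Generic pseudo-regularity

Theorem 2 leaves out the nonseparable spaces with (S), which exist in some models of set theory. We now show that generic pseudo-regularity fails for them too, under a tightness assumption.

A topological space is *countably tight* if each point in the closure of a set is in the closure of a countable subset of that set. Among compact Hausdorff spaces, this property is preserved by finite products and continuous images (cf. [8, Problem 3.12.8]). We consider the following condition:

(T) Either $\mathbb B^*$ is countably tight, or $X=C(\Omega)$ for a compact Hausdorff space $\Omega$.

LEMMA 2. *Let $X$ be nonseparable and satisfy* (S) *and* (T). *There are $d_\alpha\in X$ and $a_\alpha\in2\mathbb B^*$ $(\alpha<\omega_1)$ with the following properties.*

(a) *$\|d_\alpha\|\le1$, $\langle d_\alpha,a_\alpha\rangle=1$, and $\langle d_\tau,a_\alpha\rangle=0$ for $\tau<\alpha$.*

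(b) *Let nonempty finite sets $S_\alpha\subset[\alpha,\omega_1)$ be given for all $\alpha<\omega_1$. There is a countable set $J\subset\omega_1$ such that, for every finite $F\subset\omega_1$, some $\alpha\in J$ satisfies*
$$\langle d_\tau,a_\beta\rangle<1/4\qquad\forall\tau\in F,\ \forall\beta\in S_\alpha . \tag{4.1}$$

PROOF. We first obtain (a) with all the $a_\alpha$ in a countably tight compact set $K\subset X^*$.

If $\mathbb B^*$ is countably tight, put $K=2\mathbb B^*$. At step $\alpha$, choose $a_\alpha$ of norm $2$ vanishing on the separable closed span of the earlier $d_\tau$, and then choose $d_\alpha$.

Let $X=C(\Omega)$, and write $\hat t$ for evaluation at $t$. Apply (S) to $\{\hat t\mid t\in E\}$, where $E\subset\Omega$ is nonempty. By Urysohn's lemma, $E$ has a countable dense subset. Hence $\Omega$ is countably tight, and so is $K=\{\hat s-\hat t\mid s,t\in\Omega\}$. Since $\Omega$ is not metrizable, the functions $d_\tau$ $(\tau<\alpha)$ fail to separate some pair $s\ne t$. Put $a_\alpha=\hat s-\hat t$, and choose $0\le d_\alpha\le1$ with $d_\alpha(s)=1$ and $d_\alpha(t)=0$.

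To prove (b), take $n$ such that $|S_\alpha|=n$ for uncountably many $\alpha$. For these $\alpha$, regard $(a_\beta)_{\beta\in S_\alpha}$ as a point $\mathbf a_\alpha\in K^n$. By compactness there is $\mathbf a\in K^n$ each of whose neighborhoods contains $\mathbf a_\alpha$ for uncountably many $\alpha$.

The coordinates of $\mathbf a_\alpha$ annihilate $d_\tau$ whenever $\alpha>\tau$. Therefore the coordinates of $\mathbf a$ annihilate every $d_\tau$. Since $K^n$ is countably tight, $\mathbf a$ lies in the closure of $\{\mathbf a_\alpha\mid\alpha\in J\}$ for a countable set $J$. The inequalities in (4.1) define a neighborhood of $\mathbf a$, and (b) follows. ∎

THEOREM 3. *Let $X$ satisfy* (T). *Then $X$ is separable if and only if every Lipschitz function on $X$ is pseudo-regular on a residual set.*

PROOF. The "only if" part is the theorem of [10]. Let $X$ be nonseparable. By Theorem 2 we may suppose that $X$ has (S). Take the system of Lemma 2 and the cells of Section 2 with $I=\omega_1$.

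(a) We define the function. Give each cell a label in $\omega_1$, by induction on its level, as follows. For $z\in N_k$, let $\gamma(k,z)$ be the largest label of a cell of level less than $k$ that meets $U(z,14r_k)$, or $0$ if there is none. There are finitely many such cells by (2.2). The label of $D(k,z,\alpha)$ is $\max\{\alpha,\gamma(k,z)\}$.

By (2.1), the label of a cell is at least that of any cell of lower level which it meets. Assign $a_\beta$ to every cell with label $\beta$, and let $f$ be given by Lemma 1 with $\varepsilon=1/4$.

Let $O_0,O_1,\dots$ be dense open subsets of $X$. It suffices to find a point of $\bigcap_nO_n$ at which $f$ is not pseudo-regular.

(b) We construct a countable tree of balls of the form $U(y,50r_l)$, with root $U(0,50r_1)$ at depth $0$. Let $V=U(y,50r_l)$ be a node of depth $n$. Fix $z\in N_l$ with $\|z-y\|<30r_l$. By (2.1), every cell $D(l,z,\alpha)$ lies in $V$. For each $\alpha<\omega_1$ choose $V_\alpha=U(y_\alpha,50r_{l_\alpha})$ with $l_\alpha>l$ and
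$$\operatorname{cl}V_\alpha\subset D(l,z,\alpha)\cap O_n .$$

Let $S_\alpha$ consist of the labels of the cells of levels $l,\dots,l_\alpha-1$ that meet $V_\alpha$. This set is nonempty, and it is finite by (2.2). Each of these cells either is $D(l,z,\alpha)$, or has higher level and meets $D(l,z,\alpha)$. Hence $S_\alpha\subset[\alpha,\omega_1)$. Take $J$ from Lemma 2(b), and let the successors of $V$ be the balls $V_\alpha$ with $\alpha\in J$.

(c) We choose a direction, and then a branch. Since the tree is countable, there is $\tau<\omega_1$ exceeding $\gamma(l,z)$ for all the pairs $(l,z)$ attached to its nodes. Starting from the root, pass at each step to a successor satisfying (4.1) with $F=\{\tau\}$. Let $(l_n,z_n)$ be the pair attached to the node of depth $n$ on this branch. The balls of the branch shrink to a point $x\in\bigcap_nO_n$, which belongs to all of them.

Let $D$ be a cell containing $x$. Since $l_0=1$, its level lies in $[l_n,l_{n+1})$ for some $n$. It meets the ball of depth $n+1$, so $\langle d_\tau,a_D\rangle<1/4$. Lemma 1(b) gives
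$$f^\square(x;d_\tau)\le1/2 .$$
On the other hand, the cells $D(l_n,z_n,\tau)$ have label $\tau$, and their centers tend to $x$. Lemma 1(a) gives
$$f^\circ(x;d_\tau)\ge\langle d_\tau,a_\tau\rangle=1 .$$
Thus $f$ is not pseudo-regular at $x$. ∎

*Remark.* We do not know whether (T) can be removed from Theorem 3 in ZFC. By Theorem 2, an exception would have to have (S). Theorem 5(a) below shows that there is no exception under Martin's Maximum.

## 5. A lower bound and independence

We now prove that, consistently, some nonseparable spaces admit no function as in Theorem 2.

Let $\operatorname{cov}(\mathcal M)$ be the least number of nowhere dense sets that cover $\mathbb N^{\mathbb N}$. Let $\mathfrak b$ be the least cardinality of a subset of $\mathbb N^{\mathbb N}$ that is unbounded for eventual domination. Both cardinals are uncountable.

Recall that $X$ is an Asplund space if each of its separable subspaces has a separable dual. We use the following theorem of D. Preiss [15]. If $f$ is Lipschitz on an open ball $V$ of an Asplund space, then the set $G(V)$ of its Fréchet derivatives at points of $V$ is nonempty, and $f(v)-f(u)\le\delta^*(v-u\,|\,G(V))$ for all $u,v\in V$. Consequently
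$$f^\circ(x;d)\le\delta^*(d\,|\,G(V))\qquad\forall x\in V,\ \forall d\in X. \tag{5.1}$$

THEOREM 4. *Let $X$ be an Asplund space with property* (S) *and $\operatorname{dens}X<\operatorname{cov}(\mathcal M)$. Let $f:X\to R$ be locally Lipschitz. Then the points at which $f$ is pseudo-regular form a set of the second category in every nonempty open set. At these points every set satisfying* (H) *contains $\partial f(x)$.*

PROOF. Let $V_\emptyset$ be an open ball on which $f$ is $L$-Lipschitz, and let $O_0,O_1,\dots$ be dense open sets. We shall find a point of pseudo-regularity in $V_\emptyset\cap\bigcap_nO_n$.

We define open balls $V_s$ for all finite sequences $s$ of natural numbers. Suppose that $V_s$ is given and that $s$ has length $n$. By (S), there are points $y_{sj}\in V_s$ $(j\in\mathbb N)$ at which $f$ has Fréchet derivatives $a_{sj}$, and
$$\sup_j\langle d,a_{sj}\rangle=\delta^*(d\,|\,G(V_s))\qquad\forall d\in X. \tag{5.2}$$
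For each $j$ choose $t_{sj}\in(0,2^{-n})$ such that $U(y_{sj},2t_{sj})\subset V_s$ and
$$|f(y_{sj}+h)-f(y_{sj})-\langle h,a_{sj}\rangle|\le2^{-n}t_{sj}\qquad(\|h\|\le t_{sj}).$$
Let $V_{sj}$ be an open ball whose closure lies in $O_n\cap U(y_{sj},2^{-n}t_{sj})$. For $x\in V_{sj}$ and $\|d\|\le1$, the Lipschitz condition gives
$$\frac{f(x+t_{sj}d)-f(x)}{t_{sj}}\ge\langle d,a_{sj}\rangle-(2L+1)2^{-n}. \tag{5.3}$$

Let $E$ be a dense subset of the unit ball of $X$ with $|E|<\operatorname{cov}(\mathcal M)$. Write $\sigma|n$ for the first $n$ terms of $\sigma\in\mathbb N^{\mathbb N}$. For $d\in E$ and $m\in\mathbb N$, let $W(d,m)$ be the set of all $\sigma$ such that
$$\langle d,a_{\sigma|(n+1)}\rangle>\delta^*(d\,|\,G(V_{\sigma|n}))-2^{-m}\quad\text{for some }n\ge m .$$
This set is open, and it is dense by (5.2). There are fewer than $\operatorname{cov}(\mathcal M)$ such sets, so some $\sigma$ belongs to all of them.

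Let $x$ be the common point of the balls $V_{\sigma|n}$. Then $x\in V_\emptyset\cap\bigcap_nO_n$. By (5.1) and (5.3), for every $d\in E$ and every $m$ there is $t\in(0,2^{-m})$ with
$$\frac{f(x+td)-f(x)}t\ge f^\circ(x;d)-(2L+2)2^{-m}.$$
Hence $f^\square(x;d)=f^\circ(x;d)$ for $d\in E$. The equality extends to $X$ by continuity and homogeneity. The last assertion follows from Proposition 1. ∎

Theorems 2 and 4 together give an exact criterion.

COROLLARY 2. *An Asplund space of density less than $\operatorname{cov}(\mathcal M)$ carries a nowhere pseudo-regular Lipschitz function if and only if it does not have* (S).

THEOREM 5. (a) *Under Martin's Maximum, every nonseparable Banach space carries a nowhere pseudo-regular Lipschitz function.*

(b) *Under Martin's Axiom and the negation of the continuum hypothesis, the same holds for every nonseparable Banach space satisfying* (T).

(c) *If $\mathfrak b=\aleph_1<\operatorname{cov}(\mathcal M)$, there is a nonseparable Asplund space with countably tight dual ball on which every locally Lipschitz function is pseudo-regular on a dense set.*

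PROOF. (a) S. Todorčević [18] proved that under Martin's Maximum every nonseparable Banach space has an uncountable biorthogonal system. Apply Proposition 3 and Theorem 2.

(b) By Theorem 2 it suffices to show that (S) fails. Suppose that it holds, and take the system of Lemma 2. We use a standard chain condition argument. Let $P$ consist of the finite sets $F\subset\omega_1$ such that $\langle d_\tau,a_\beta\rangle<1/4$ whenever $\beta<\tau$ belong to $F$, ordered by reverse inclusion.

Consider an uncountable subset of $P$. By the $\Delta$-system lemma it contains sets $F_0\cup S_\alpha$ $(\alpha<\omega_1)$, where the $S_\alpha$ are nonempty, pairwise disjoint and disjoint from $F_0$. After thinning and reindexing we have $S_\alpha\subset[\alpha,\omega_1)$.

Take $J$ from Lemma 2(b), and choose $\alpha'$ above all elements of $\bigcup_{\alpha\in J}S_\alpha$. Some $\alpha\in J$ satisfies (4.1) with $F=S_{\alpha'}$, and then $F_0\cup S_\alpha\cup S_{\alpha'}\in P$. Thus $P$ satisfies the countable chain condition.

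Under the present axioms, every uncountable subset of such a partial order has an uncountable pairwise compatible subset (cf. [13, Chapter 16]). Applying this to the singletons, we obtain an uncountable $\Gamma\subset\omega_1$ such that $\langle d_\tau,a_\beta\rangle<1/4$ for all $\beta<\tau$ in $\Gamma$.

Put $A=\{a_\beta\mid\beta\in\Gamma\}$. For every countable $A'\subset A$ and all sufficiently large $\tau\in\Gamma$,
$$\delta^*(d_\tau\,|\,A')\le1/4<1\le\delta^*(d_\tau\,|\,A).$$
This contradicts (S).

(c) If $\mathfrak b=\aleph_1$, there is a nonmetrizable scattered compact space $\Omega$ all of whose finite powers are hereditarily separable [17, Chapter 2]. The space $C(\Omega)$ is nonseparable and Asplund [14], and its dual is $\ell^1(\Omega)$ [16]. We check the known fact that every nonempty $A\subset C(\Omega)^*$ has a countable dense subset.

For $n,m\ge1$ and $q\in\mathbb Q^n$, put $\Phi_q(t)=\sum_{j=1}^nq_j\hat t_j$ for $t\in\Omega^n$. Let $E_{q,m}$ be the set of those $t$ for which the norm distance from $\Phi_q(t)$ to $A$ is less than $1/m$. For each $t$ in a countable dense subset of $E_{q,m}$, choose an element of $A$ within $1/m$ of $\Phi_q(t)$. Let $A'$ be the countable set of all chosen elements.

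Since $\Phi_q$ is continuous and $\operatorname{cl}A'+m^{-1}\mathbb B^*$ is closed,
$$\Phi_q(E_{q,m})\subset\operatorname{cl}A'+m^{-1}\mathbb B^*.$$
Every $a\in A$ is at norm distance less than $1/m$ from some $\Phi_q(t)$. Hence $a\in\operatorname{cl}A'+2m^{-1}\mathbb B^*$ for all $m$, and so $a\in\operatorname{cl}A'$.

Let $X$ be a closed subspace of $C(\Omega)$ of density $\aleph_1$. It is an Asplund space. Its dual is a continuous image of $C(\Omega)^*$, so every subset of $X^*$ has a countable dense subset. Thus $X$ has (S) and its dual ball is countably tight. Since $\aleph_1<\operatorname{cov}(\mathcal M)$, Theorem 4 applies. ∎

The hypothesis of (c) holds after adding $\aleph_2$ Cohen reals to a model of the continuum hypothesis (cf. [1, Section 11]). The hypothesis of (b) is consistent relative to ZFC, and Martin's Maximum is consistent relative to a supercompact cardinal (cf. [13]). This proves the two independence statements of the Introduction.

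*Remark.* Theorems 3 and 4 both apply to the space in (c). On that space there is therefore a Lipschitz function whose set of points of pseudo-regularity is of the second category in every nonempty open set, but is not residual. Such a set does not have the Baire property. In particular, it cannot be proved in ZFC that the set in Theorem 4 is residual.

## References

[1] A. BLASS, *Combinatorial cardinal characteristics of the continuum*, in Handbook of Set Theory, Springer, 2010, 395–489.

[2] J. M. BORWEIN, W. B. MOORS and X. WANG, *Generalized subdifferentials: a Baire categorical approach*, Transactions of the American Mathematical Society **353** (2001) 3875–3893.

[3] J. M. BORWEIN and S. SCIFFER, *An explicit non-expansive function whose subdifferential is the entire dual ball*, Contemporary Mathematics **514** (2010) 99–103.

[4] J. M. BORWEIN and X. WANG, *Lipschitz functions with maximal Clarke subdifferentials are generic*, Proceedings of the American Mathematical Society **128** (2000) 3221–3229.

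[5] F. H. CLARKE, *A new approach to Lagrange multipliers*, Mathematics of Operations Research **1** (1976) 165–174.

[6] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] M. DYMOND and O. MALEVA, *Typical Lipschitz mappings are typically non-differentiable*, arXiv:2111.09644.

[8] R. ENGELKING, *General Topology*, Heldermann, Berlin, 1989.

[9] M. FABIAN and D. PREISS, *On intermediate differentiability of Lipschitz functions on certain Banach spaces*, Proceedings of the American Mathematical Society **113** (1991) 733–740.

[10] J. R. GILES and S. SCIFFER, *Locally Lipschitz functions are generically pseudo-regular on separable Banach spaces*, Bulletin of the Australian Mathematical Society **47** (1993) 205–212.

[11] A. S. GRANERO, M. JIMÉNEZ, A. MONTESINOS, J. P. MORENO and A. PLICHKO, *On the Kunen–Shelah properties in Banach spaces*, Studia Mathematica **157** (2003) 97–120.

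[12] P. HÁJEK, V. MONTESINOS, J. VANDERWERFF and V. ZIZLER, *Biorthogonal Systems in Banach Spaces*, Springer, New York, 2008.

[13] T. JECH, *Set Theory*, third edition, Springer, Berlin, 2003.

[14] I. NAMIOKA and R. R. PHELPS, *Banach spaces which are Asplund spaces*, Duke Mathematical Journal **42** (1975) 735–750.

[15] D. PREISS, *Differentiability of Lipschitz functions on Banach spaces*, Journal of Functional Analysis **91** (1990) 312–345.

[16] W. RUDIN, *Continuous functions on compact spaces without perfect subsets*, Proceedings of the American Mathematical Society **8** (1957) 39–42.

[17] S. TODORČEVIĆ, *Partition Problems in Topology*, Contemporary Mathematics **84**, American Mathematical Society, 1989.

[18] S. TODORČEVIĆ, *Biorthogonal systems and quotient spaces via Baire category methods*, Mathematische Annalen **335** (2006) 687–715.

[19] Y. YOSHINAGA, *First-order optimality conditions in nondifferentiable programming problems* (received April 6, 1983).
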